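\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf A Short Proof of Global Convergence in On-line Learning with ADAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of the theorem of Wigren, Zhang and Mattsson on global convergence of ADAM in recursive identification of nonlinear static and dynamic systems. No averaging theorem is used. Instead, the expected criterion is shown to decrease between the times $n^2$ and $(n+1)^2$, up to a summable error. One argument covers both the normalized gradient setting and the sign-sign setting, since monotonicity of the sign function can replace smoothness. An example shows how the boundary alternative of the theorem must be read.
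\end{abstract}

\section{INTRODUCTION}

ADAM \cite{KB} is a standard method for training neural networks. When it is run on-line on a dynamic model, the data are dependent and the gradient is produced by a recursion that contains all earlier estimates. Theorem 4 of Wigren, Zhang and Mattsson \cite{WZM} treats this situation for two hyper-parameter settings. It states that, with probability one (w.p.1), the estimate approaches either the boundary of the model set or a set $\D_C$ that contains the parameters of the true system.

That result rests on the method of the associated ordinary differential equation (ODE), \cite{L77}, \cite{L75}. The main step is an averaging theorem, for whose proof \cite{WZM} refers to \cite{W23}, which in turn builds on \cite{L75}. Among related results, \cite{MO} proves local convergence of recurrent learning and of ADAM with $\beta_2\to1$, and \cite{ZJG} bounds the tracking error of ADAM with constant gain under a sector condition. Neither gives the global statement considered here.

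The first contribution of the paper is a direct proof, in which the estimates are never compared with solutions of an ODE. The averaging theory is replaced by one inequality between expected values, which is then summed. The second contribution is an elementary bound, Lemma 3, that lets the same proof cover the discontinuous sign-sign update. It also replaces Lemma 1 of \cite{WZM}, which is incorrect as stated.

Several ideas are borrowed. The criterion is the Lyapunov function of \cite{WZM}, and freezing the parameter goes back to \cite{L77}. Summing a descent inequality, and the final continuity argument, are classical, see \cite{RS}, \cite{BT}. A waiting time is used to weaken dependence in \cite{DAJJ}, and \cite{ALM} combines a localized descent inequality with growing mini-batches. The independent copy of the data is a standard coupling, cf. \cite{DP}, and the momentum is treated as a state as in \cite{MO}. The use of odd monotone functions under symmetric noise comes from \cite{PT}, see also \cite{J}.

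Section II recalls the algorithm, and Section III lists the conditions and derives two deterministic bounds. The theorem is proved in Section IV. Section V contains the example and Section VI concludes.

\section{The Recursive Algorithm}

\subsection{Model Structure}

Time is counted in samples, $k=t/T_s$. The output $y_k$ and the input $u_k$ are collected in $z_k=(y_k,u_k,u_{k-1})$. The model has a parameter $\theta\in\mathbb{R}^d$, a state $\hat x_k$ driven by the input, and the output $\hat y_k=\mathbf{C}\hat x_k$. Differentiating the state recursion with respect to $\theta$ gives a recursion for the state gradient $\Psi_k$, and $\psi_k=(\mathbf{C}\Psi_k)^\top$. With $s_k=(\hat x_k,\Psi_k)$ the two recursions read
\begin{equation}
s_k=F(s_{k-1},z_k,\theta).
\label{model}
\end{equation}
For a static model, $s_k=(\hat y_k,\psi_k)$ and $F$ does not depend on $s_{k-1}$. The particular state structure of \cite{WZM} plays no role below. The prediction error and the sample gradient are
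\[
\varepsilon_k=y_k-\hat y_k,\qquad g_k=-\psi_k\varepsilon_k .
\]

\subsection{Algorithm}

The algorithm runs (\ref{model}) with the latest estimate $\theta_{k-1}$ in place of $\theta$. From given initial values, with $m_0=0$, it computes
\begin{align}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\label{mom}\\
\theta_k&=\theta_{k-1}-\alpha_kr_k,\qquad r_k=\frac{m_k}{\sqrt{v_k}+\epsilon_k}.
\end{align}
Operations on vectors are element-wise, and $0/0=0$. The bias correction $1/(1-\beta_1^k)$ tends to one and is included in the gain $\alpha_k$. The two settings of \cite{WZM} are
\begin{itemize}
\item[i)] $0\le\beta_1<1$ and $v_k=v_{k-1}+(g_k^2-v_{k-1})/k$;
\item[ii)] $\beta_1=0$ and $v_k=g_k^2$.
\end{itemize}
Case i) is the limit $\beta_2\to1$ of condition A3, as defined by equation (13) of \cite{WZM}. Case ii) is condition A4. Both conditions also let $\epsilon\to0$. Here $\epsilon_k$ may be any deterministic sequence in $[0,1]$, which covers $\epsilon=0$, a vanishing sequence, and a small constant.

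Put $\xi_k=(\theta_k,v_k)$ in case i) and $\xi_k=\theta_k$ in case ii). In case i), $kv_k=\sum_{l\le k}g_l^2$, so every component satisfies $|m_{k,i}|\le\max_{l\le k}|g_{l,i}|\le\sqrt{kv_{k,i}}$. In case ii), $|r_{k,i}|\le1$. Hence, on every path,
\begin{equation}
|\theta_k-\theta_{k-1}|\le\alpha_k\sqrt{dk}.
\label{slow}
\end{equation}

\section{Averaging Analysis}

\subsection{Conditions}

The following conditions of \cite{WZM} are used, with their original labels. The letters $C,c>0$ and $0<\lambda<1$ denote constants that may change from line to line.
\begin{itemize}
\item[M1:] The output is scalar.
\item[M2:] The model set $\D$ is a compact set of values of $\xi$, with projection $\Theta$ on the $\theta$-space. The map $F$ is continuously differentiable, and (\ref{model}) is bounded and exponentially stable on $\Theta$. That is, for each $R$ there are $C,\lambda$ such that two solutions with the same data and the same fixed $\theta\in\Theta$, and with $|s_j|,|s_j'|\le R$, satisfy
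\[
|s_k|\le C,\quad |s_k-s_k'|\le C\lambda^{k-j},\quad k\ge j.
\]
\item[M3:] On the model set, all components of the second moment exceed some $\delta_v>0$.
\item[G1:] $k\alpha_k\to\bar\alpha$, where $0<\bar\alpha<\infty$.
\item[A1:] The data are bounded and strictly stationary.
\item[A6:] (Case ii) only.) For fixed $\theta\in\Theta$, the limiting distribution of each component of $g_k$ is symmetric about its mean.
\item[S1:] For each $j$ there is a sequence $(z^0_k)_{k>j}$, independent of $\F_j=\sigma(z_1,\dots,z_j)$, with $E|z_k-z_k^0|^4\le C\lambda^{k-j}$.
\item[S3:] At $\theta=\theta^\star$, the prediction error has zero mean and is independent of the input.
\end{itemize}

{\em The Boundedness Condition:} W.p.1 there is an infinite subsequence along which $\xi_k\in\D$ and $s_k$ is bounded.

The stability in M2 is stated in words in \cite{WZM}. The inequalities above spell it out for fixed $\theta$ only, and stability of the running recursion is proved below. The independence in S1 refers to the sequence as a whole. Conditions M4 and S2 of \cite{WZM} provide this: they generate the data from i.i.d.\ variables through exponentially stable systems, and $z^0$ is obtained by restarting these at time $j$. No other use is made of M4 and S2. The limits assumed in A2 and A5 of \cite{WZM} exist automatically, as is seen next.

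\subsection{The Average Updating Direction}

Let $q_k=(s_k,m_k)$. This extended state obeys a recursion of the form (\ref{model}), with a map that is Lipschitz on bounded sets. Since (\ref{mom}) is a stable linear filter, the inequalities of M2 hold for $q_k$ as well.

Extend the stationary data to negative times, fix $\theta\in\Theta$, and start the recursion from zero at time $-j$. By M2 the solutions converge as $j\to\infty$, uniformly in $\theta$, to a bounded stationary solution $q_k(\theta)$ that attracts all others. The argument $(\theta)$ always refers to this solution. Uniform convergence preserves the relation $\psi_k=\nabla_\theta\hat y_k$ in the interior of $\Theta$. Therefore the functions
\[
V(\theta)=\tfrac12E[\varepsilon_k(\theta)^2],\qquad \mu(\theta)=E[g_k(\theta)]
\]
satisfy $\nabla V=\mu$ there. Taking expectations in (\ref{mom}) gives $E[m_k(\theta)]=\mu(\theta)$.

For fixed $\xi$ and $\epsilon\to0$, the mean of $r_k$ is thus
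\[
\text{i) }\ \mathbf{f}=\mu(\theta)/\sqrt v,\qquad\text{ii) }\ \mathbf{f}=E[\sign g_k(\theta)].
\]
These are the normalized gradient and sign-sign directions of Theorems 2 and 3 of \cite{WZM}. The set $\D_C$ of \cite{WZM} consists of the interior points where the derivative of $V$ along $\mathbf{f}$ vanishes,
\[
\D_C=\{\xi\in\D\setminus\partial\D:\ \mu^\top\mathbf{f}=0\}.
\]

\subsection{The Convergence Analysis Tools}

The first lemma bounds the running state.

{\em Lemma 1:} For each $R$ there are $N,C$ with the following property. If $k>j\ge N$, $|s_j|\le R$ and $\xi_j,\dots,\xi_{k-1}\in\D$, then $|s_k|\le C$ and $|\xi_k-\xi_{k-1}|\le Ck^{-1/2}$.

{\em Proof:} Let $B$ bound the solutions of (\ref{model}) that start from zero, and enlarge $R$ so that $R\ge B+2$. By M2 there is a $p$ such that $p$ steps with any fixed $\theta\in\Theta$ map the ball of radius $R$ into the ball of radius $B+1$. The result of $p$ steps is uniformly continuous in the $p$ parameter values used. By (\ref{slow}) and G1, these differ by $O(N^{-1/2})$ in the algorithm. For large $N$ it follows inductively that $|s_{j+lp}|\le R$ whenever $j+lp\le k$. Fewer than $p$ steps remain, so $s_k$ is bounded, and so is $g_k$. In case i) this gives $v_k-v_{k-1}=O(1/k)$, and (\ref{slow}) completes the proof. \hfill$\square$

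The second lemma compares the running state with a frozen one.

{\em Lemma 2:} For each $R$ there are $C,\lambda$ and $0<\gamma\le1/2$ with the following property. Let $q$ be generated by data $z$ and parameters $\theta_l\in\Theta$, and $q'$ by data $z'$ and a fixed $\theta\in\Theta$. If both are bounded by $R$ on $[j,k]$, and $|\theta_{l-1}-\theta|+|z_l-z_l'|\le\Delta$ for $j<l\le k$, then
\[
|q_k-q_k'|\le C(\lambda^{k-j}+\Delta^\gamma).
\]

{\em Proof:} It suffices to treat $0<\Delta<1$. For $0\le p\le k-j$, run the primed recursion over the last $p$ steps, starting from $q_{k-p}$. By M2 this solution stays bounded and ends within $C\lambda^p$ of $q_k'$. By the Lipschitz property it ends within $L^p\Delta$ of $q_k$, for a constant $L\ge1/\lambda$. Take the largest $p\le k-j$ with $L^p\le\Delta^{-1/2}$. Then $L^p\Delta\le\Delta^{1/2}$, and either $p=k-j$ or $\lambda^{p+1}\le\Delta^\gamma$, where $\gamma=\log(1/\lambda)/(2\log L)$. \hfill$\square$

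Taking $z'=z$ and $j\to-\infty$ shows that $q_k(\theta)$ is H\"older continuous on $\Theta$ with exponent $\gamma$, uniformly in the data. The same then holds for $g_k(\theta)$ and $\mu(\theta)$.

\section{Global Convergence}

\subsection{Common Part}

Fix an integer $R\ge1$. Call a time $j$ {\em regular} if
\[
\xi_j\in\D,\qquad {\rm dist}(\xi_j,\partial\D)\ge1/R,\qquad |q_j|\le R.
\]
Let $j=n^2$ and $j'=(n+1)^2$, and let $A\in\F_j$ be any event on which $j$ is regular. Write $E_A[X]=E[1_AX]$. The aim is to prove that, for all large $n$,
\begin{equation}
E_A[V(\theta_{j'})-V(\theta_j)]\le-\frac cnE_A[W(\theta_j)]+\frac{C}{n^{1+\gamma}},
\label{descent}
\end{equation}
where $W\ge0$ is continuous on $\Theta$ and $W=0$ implies $\mu^\top\mathbf{f}=0$. The constants, including $\gamma$ and the threshold for $n$, may depend on $R$ but not on $n$ or $A$.

{\em The estimate hardly moves.} On $A$, and as long as $\xi_j,\dots,\xi_{k-1}\in\D$, Lemma 1 bounds $s_k$, and hence $g_k$ and $m_k$. Then $r_k$ is bounded too, in case i) because $v_k\ge v_{k-1}/2\ge\delta_v/2$. Each step of $\xi$ is therefore $O(n^{-2})$. For large $n$, the $2n+1$ steps of the block cannot cover the distance $1/R$ to the boundary. Thus, for $j\le k\le j'$,
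\begin{equation}
\xi_k\in\D,\qquad |q_k|\le C,\qquad |\xi_k-\xi_j|\le C/n.
\label{block}
\end{equation}
Since $\nabla V=\mu$ is H\"older continuous, it follows that on $A$
\begin{equation}
V(\theta_{j'})-V(\theta_j)\le-\sum_{k=j+1}^{j'}\alpha_k\,\mu(\theta_j)^\top r_k+\frac{C}{n^{1+\gamma}}.
\label{taylor}
\end{equation}

{\em The past is forgotten.} Take $z^0$ from S1. Using independent auxiliary randomness, draw $\tilde z$ from the conditional distribution of the sequence $z$ given $z^0$. Then $\tilde z$ is independent of $\F_j$, and $(\tilde z,z^0)$ is distributed as $(z,z^0)$. Hence
\[
E|z_k-\tilde z_k|\le2E|z_k-z_k^0|\le C\lambda^{k-j}.
\]
Put $h=\lceil\sqrt n\,\rceil$, and let $G$ be the event that $|z_k-\tilde z_k|\le1/n$ for all $k>j+h$. Markov's inequality and a union bound give
\begin{equation}
P(G^c)\le Cn\lambda^h\le C/n.
\label{bad}
\end{equation}
Let $\tilde m_k$ be the stationary signal $m_k(\theta_j)$ computed from $\tilde z$. Given $\F_j$, it has exactly the distribution of $m_k(\theta)$ at $\theta=\theta_j$. Lemma 2 on $[j+h,k]$, with $\Delta=C/n$, shows that on $A\cap G$
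\begin{equation}
|m_k-\tilde m_k|\le Cn^{-\gamma},\qquad j+2h<k\le j'.
\label{close}
\end{equation}

The next two subsections deduce that, for these $k$,
\begin{equation}
E_A[\mu(\theta_j)^\top r_k]\ge cE_A[W(\theta_j)]-Cn^{-\gamma}.
\label{one}
\end{equation}
This gives (\ref{descent}). Indeed, the first $2h$ terms of the sum in (\ref{taylor}) contribute $O(n^{-3/2})$, and by G1 the remaining gains add up to a number between $c/n$ and $C/n$.

\subsection{The Normalized Stochastic Gradient Case}

In case i), take $W=|\mu|^2$. By (\ref{block}), (\ref{close}) and M3, $r_k$ differs from $\tilde m_k/(\sqrt{v_j}+\epsilon_k)$ by $O(n^{-\gamma})$ on $A\cap G$, and both are bounded on $A$. Given $\F_j$, the latter has mean $\mu(\theta_j)/(\sqrt{v_j}+\epsilon_k)$. Together with (\ref{bad}) this gives
\[
E_A[\mu(\theta_j)^\top r_k]\ge E_A\Big[\sum_i\frac{\mu_i(\theta_j)^2}{\sqrt{v_{j,i}}+\epsilon_k}\Big]-Cn^{-\gamma}.
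\]
Since $v$ is bounded on $\D$, (\ref{one}) follows.

\subsection{The Sign-Sign Case}

In case ii), a small error in $m_k$ can change $r_k$ by a large amount. However, the most harmful error is a constant shift, and a constant shift preserves symmetry. Write $x^+=\max(x,0)$.

{\em Lemma 3:} Let $\varphi(x)=x/(|x|+\epsilon)$ with $0\le\epsilon\le1$. Let $Y$ be symmetric about zero, and let $\mu$ be a number with $|\mu|\le B$. Every random variable $X$ with $|X-\mu-Y|\le\delta$ satisfies
\[
\mu E[\varphi(X)]\ge\frac{|\mu|\,E[(|\mu|-|Y|)^+]}{B+1}-2\delta.
\]

{\em Proof:} After a change of all signs, $\mu\ge0$. If $\mu\le\delta$, the left side is at least $-\delta$ and the right side is at most $-\delta$. Otherwise put $a=\mu-\delta>0$. Since $\varphi$ is nondecreasing and $Y$ is symmetric,
\begin{align}
E[\varphi(X)]&\ge E[\varphi(a+Y)]\nonumber\\
&=\tfrac12E[\varphi(a+|Y|)+\varphi(a-|Y|)].\label{pair}
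\end{align}
The sum in the last bracket is at least $2\varphi(a-|Y|)$. It is also nonnegative, because $\varphi$ is odd and $a+|Y|\ge|Y|-a$. As $\varphi(x)\ge x/(B+1)$ on $[0,B]$,
\[
E[\varphi(X)]\ge\frac{E[(a-|Y|)^+]}{B+1}\ge\frac{E[(\mu-|Y|)^+]-\delta}{B+1}.
\]
Multiplication by $\mu$ gives the claim. \hfill$\square$

By A6, $Y_i=g_{k,i}(\theta)-\mu_i(\theta)$ is symmetric about zero. Take
\[
W(\theta)=\sum_i|\mu_i(\theta)|\,E[(|\mu_i(\theta)|-|Y_i|)^+],
\]
which is continuous by the remark after Lemma 2. Let $X=m_k$ on $G$ and $X=\tilde m_k$ otherwise. By (\ref{close}), Lemma 3 applies on $A$ to each component of $X$, conditionally on $\F_j$, with $\epsilon=\epsilon_k$ and $\delta=Cn^{-\gamma}$. Since $r_k=\varphi(X)$ on $G$ and $|\varphi|\le1$, (\ref{bad}) now gives (\ref{one}).

It remains to examine the zeros of $W$. If $W(\theta)=0$ and $\mu_i\ne0$, then $|Y_i|\ge|\mu_i|$ w.p.1. Also $\mu_i+Y_i\ne0$ w.p.1 by M3, since $v=g^2$. Hence $\sign(\mu_i+Y_i)=\sign Y_i$, which has mean zero. Thus $\mu_i\mathbf{f}_i=0$ for every $i$, as required. This is the only use of M3 in case ii), so it would be enough that no $g_{k,i}(\theta)$ has an atom at zero.

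\subsection{The Convergence Theorem}

Summation of (\ref{descent}) now gives Theorem 4 of \cite{WZM}.

{\em Theorem 1:} Assume M1--M3, G1, A1, S1 and the boundedness condition, and in case ii) also A6. Then, w.p.1, either $\xi_k\to\D_C$ as $k\to\infty$, or $\xi_k\to\partial\D$ along a subsequence. Under S3, every interior point of $\D$ with $\theta=\theta^\star$ belongs to $\D_C$.

{\em Proof:} Consider a path on which the second alternative fails, so that ${\rm dist}(\xi_k,\partial\D)\ge\rho>0$ for all large $k$. Apply Lemma 1 from a sufficiently late time of the subsequence in the boundedness condition. By induction all later steps are shorter than $\rho$, so $\xi_k$ never leaves $\D$ and $s_k$ stays bounded. By (\ref{mom}), $m_k$ is bounded too. Hence, for some integer $R$, all large times are regular. As there are countably many $R$, it suffices to prove convergence on this event for a fixed $R$.

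Fix a large $N$, and let $A_n$ be the event that the times $N^2,(N+1)^2,\dots,n^2$ are all regular. Since $A_{n+1}\subset A_n$ and $V\ge0$, (\ref{descent}) shows that $a_n=E_{A_n}[V(\theta_{n^2})]$ satisfies
\[
\frac cnE_{A_n}[W(\theta_{n^2})]\le a_n-a_{n+1}+\frac C{n^{1+\gamma}}.
\]
The right sides have bounded partial sums. Therefore, w.p.1 on $\bigcap_nA_n$,
\begin{equation}
\sum_{n\ge N}W(\theta_{n^2})/n<\infty.
\label{sum}
\end{equation}

Let $\eta>0$. By (\ref{block}) and the uniform continuity of $W$, there is a $b>0$ such that $W(\theta_{n^2})\ge2\eta$ implies $W(\theta_{l^2})\ge\eta$ for $n\le l\le(1+b)n$. These terms contribute at least $\eta\log(1+b)$ to the tail of (\ref{sum}), which is possible for only finitely many $n$. Thus $W(\theta_{n^2})\to0$, and $W(\theta_k)\to0$ by (\ref{block}). Every cluster point of the bounded sequence $\xi_k$ is then an interior point of $\D$ with $W=0$, so $\xi_k\to\D_C$. A union over $N$ proves the first claim.

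Finally, $\psi_k(\theta^\star)$ is a function of the input alone. Under S3, $\mu(\theta^\star)=-E[\psi_k(\theta^\star)]E[\varepsilon_k(\theta^\star)]=0$, which proves the second claim. \hfill$\square$

In case i), $\D_C$ consists of the interior points with $\nabla V=0$. The cluster points in the first alternative have $\nabla V=0$ also in case ii), if $\epsilon_k$ is any positive constant. Then $\varphi'\ge c$ on bounded sets, so (\ref{pair}) is at least $ca$ and the proof runs with $W=|\mu|^2$.

\section{An Example}

In \cite{WZM} the second alternative is written $\hat\theta(t)\to\partial\D_M$, with no mention of a subsequence. The following example, which is not needed for the proof, shows that the theorem would be false if the whole sequence were meant.

Consider case ii) with $\epsilon_k=0$, $\alpha_k=1/(k+k_0)$ and $\theta=(a,b)$. Let $u_k$ be uniform on $\{1,2,3\}$ and $y_k$ uniform on $\{-1,1\}$, all independent. Choose a smooth static model with
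\[
\hat y=\begin{cases}a+b,&|\theta|\le1/2,\\ H_u(\arg\theta),&|\theta|\ge1.\end{cases}
\]
The periodic functions $H_1,H_2,H_3>1$ coincide in the third quadrant, and $H_u'>0$ outside a closed arc $J_u$. The three arcs are disjoint and lie in the open first quadrant. Let $\D$ be the union of the disc of radius $1/4$ about the origin and the disc of radius $1$ about $(-2,-2)$. On $\D$ the model does not depend on $u$. There $g=(\hat y-y)\psi$ takes two equally likely values, with components bounded away from zero. The conditions on the model and the data therefore hold, with $\theta^\star=0$.

As long as $3<|a|+|b|<5$, the step is
\[
\alpha_k\sigma_k(\sign b,-\sign a),\qquad \sigma_k=\sign H_{u_k}'(\arg\theta).
\]
It leaves $|a|+|b|$ unchanged unless it meets an axis. Near the axes $\sigma_k=1$, and everywhere $E[\sigma_k\mid\F_{k-1}]\ge1/3$. Since $\sum\alpha_k^2<\infty$, martingale convergence gives $\sum\alpha_k\sigma_k=\infty$, so the estimate keeps passing clockwise through the quadrants. Each passage of an axis changes $|a|+|b|$ by $O(\alpha_k)$. Crossing a quadrant takes a total gain of at least one, so these bounds decay geometrically and add up to $O(1/k_0)$.

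Started at $(-2,-2)$ with $k_0$ large, the estimate thus circles forever near $|a|+|b|=4$, w.p.1. It returns close to $(-2,-2)$ on each lap, so the boundedness condition holds. It also passes close to $(2,2)$ on each lap, so it converges neither to $\D_C$ nor to $\partial\D$.

On the small disc $\mathbf{f}=0$, while $\mu=(a+b)(1,1)^\top$. This contradicts the identity $E[\sign X]=\sign E[X]$ in Lemma 1 of \cite{WZM}. It also shows that in case ii) the set $\D_C$ may contain points with $\nabla V\ne0$, contrary to the comments on Theorem 4 in \cite{WZM}. The theorem itself is not affected.

\section{Conclusions}

The paper proved global convergence of recursive ADAM, for both hyper-parameter settings of \cite{WZM}, from the single inequality (\ref{descent}). The blocks between consecutive squares are long enough for the past to be forgotten, and short enough for the parameter to be treated as fixed. The resulting errors are summable, so no averaging theorem is needed. In the sign-sign setting, monotonicity and symmetry control these errors without any continuity of the update.

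\end{document}
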